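\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Kw}{\text{Kw-G}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The least Archimedean dependence that orders random extremes from two homogeneous Kumaraswamy generalized samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Let $X_i\sim\Kw(x,\alpha,\gamma;G)$ and $Y_i\sim\Kw(x,\alpha,\delta;G)$, $i=1,\ldots,n$, be two samples with a common Archimedean survival copula. We ask how strong the dependence must be for $\gamma\le\delta$ to imply the hazard rate order between the random minima $X_{1:N}$ and $Y_{1:N}$, for every sample size $N\le n$ independent of the samples. We prove that the infimum of Kendall's tau over all copulas of this kind is
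\[
1-\frac{2\log\log n-4\log\log\log n+O(1)}{\log n}\qquad(n\to\infty).
\]
The lower bound holds for all $n$-monotone generators, and a completely monotone generator matches it. For the likelihood ratio order, the infimum is $1-\Theta(1/\log n)$. The same thresholds govern the reversed hazard rate and likelihood ratio orders of random maxima when the second shape parameter equals one and the first one varies. Counterexamples show that no Archimedean copula suffices for the minima if arbitrary ordered heterogeneous parameters, or arbitrary hazard rate ordered baselines, are allowed.

\section{Introduction}

Let $X_1,X_2,\ldots$ be lifetimes and let $N$ be a positive integer-valued random variable independent of them. The random extremes $X_{1:N}=\min\{X_1,\ldots,X_N\}$ and $X_{N:N}=\max\{X_1,\ldots,X_N\}$ describe the first and the last of an unknown number of failures. The law of $N$ is rarely known, so comparisons that hold whatever this law may be are the most useful ones. The usual stochastic order passes from fixed to random sample sizes because it is closed under mixtures. The hazard rate, reversed hazard rate and likelihood ratio orders are not.

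\citet{SW} compared random extremes of independent and identically distributed (i.i.d.) variables. For independent non-identical variables, \citet{KCM} gave sufficient conditions under which the three stronger orders pass from fixed to random sizes. Later, \citet{MCK} added further conditions. They also observed that the earlier ones for the hazard rate and likelihood ratio orders of minima do not apply to i.i.d.\ samples. \citet{Das} studied extreme claim amounts for a random number of claims. For dependent components, \citet{NPD} compared coherent systems with randomized components by means of distortion functions, and \citet{AHO} and \citet{Tor} recently treated systems of fixed size under Archimedean copulas.

A random variable has the Kumaraswamy generalized distribution of \citet{CC}, written $X\sim\Kw(x,\alpha,\gamma;G)$, if
\[
P(X>x)=(1-G^{\alpha}(x))^{\gamma},\qquad \alpha,\gamma>0,
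\]
where $G$ is a baseline distribution function. \citet{KC} ordered the minima of independent $\Kw$ samples of fixed size. \citet{DB} took up $\Kw$ samples of random size under Archimedean copulas. Their statements on the hazard rate, reversed hazard rate and likelihood ratio orders of random extremes allow an arbitrary $N\le n$ but assume independent observations. Their Remark 3.5 leaves the dependent case open.

In this article, we determine how far such an extension can go in the basic case, in which each sample is homogeneous and the two samples differ in a single shape parameter. A lower bound in this case also binds every more general theorem that contains it. It turns out that independence is not enough, so that Theorem 3.7 of \citet{DB} does not hold as stated (Counterexample \ref{c1}). Strong dependence restores the order, and we find how much is needed. Let $\tau_n^{hr}$ be the infimum of Kendall's tau over the Archimedean survival copulas for which $\gamma\le\delta$ implies $X_{1:N}\ge_{hr}Y_{1:N}$ for every $N\le n$. Define $\tau_n^{lr}$ in the same way. Theorems \ref{lower}, \ref{upper} and \ref{lr} give, as $n\to\infty$,
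\begin{equation}\label{main}
1-\tau_n^{hr}=\frac{2\log\log n-4\log\log\log n+O(1)}{\log n},
\qquad
1-\tau_n^{lr}=\Theta\Big(\frac1{\log n}\Big).
\end{equation}
The preservation theorems for random extremes cited above give sufficient conditions. We know of no earlier bound of this kind over all generators, and of no earlier Archimedean copula shown to give these orders for every $N\le n$.

Our proofs rest on the question of when all mixtures of given functions are log-concave. For specific families of distributions, related questions were studied by \citet{GS}, \citet{BSW} and \citet{BL}. Here the family is generated by an unknown copula, over which we optimize.

Section \ref{s2} collects definitions and known facts. Section \ref{s3} contains the main results and counterexamples. Two applications are described in Section \ref{s4}, and Section \ref{s5} concludes. Throughout, `increasing' and `decreasing' are meant in the weak sense, $|E|$ is the Lebesgue measure of a set $E$, and $K$ is an absolute constant that may change from line to line.

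\section{Preliminaries}\label{s2}

For random variables $X$ and $Y$, we write $X\ge_{hr}Y$, $X\ge_{rh}Y$ and $X\ge_{lr}Y$ if, respectively, the ratio of survival functions $\bar F_X/\bar F_Y$, of distribution functions $F_X/F_Y$ and of densities $f_X/f_Y$ is increasing. The last order implies the other two; see \citet{SS}.

Let $\psi:[0,\infty)\to[0,1]$ be continuous and decreasing, with $\psi(0)=1$ and $\psi(\infty)=0$, and let $\phi$ be its generalized inverse. By \citet{MN}, $C_\psi(u_1,\ldots,u_n)=\psi(\sum_i\phi(u_i))$ is a copula exactly when $\psi$ is $n$-monotone. This means that, on $(0,\infty)$, $(-1)^j\psi^{(j)}\ge0$ for $j\le n-2$ and $(-1)^{n-2}\psi^{(n-2)}$ is decreasing and convex. We denote the class of these generators by $\Psi_n$ and always take $n\ge3$. Every $\psi\in\Psi_n$ is then convex and continuously differentiable on $(0,\infty)$, and $\psi'<0$ exactly where $\psi>0$. Completely monotone generators belong to every $\Psi_n$. Kendall's tau of any two coordinates is
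\begin{equation}\label{tau}
\tau(\psi)=1-4\int_0^\infty s\,\psi'(s)^2\,ds;
\end{equation}
see \citet[Section 5.1]{Nel}.

We use two facts from \citet[Theorems 6.10 and 3.7]{SSV}. First, for every measurable $\eta_0:(0,\infty)\to[0,1]$ and $c\in\R$,
\begin{equation}\label{cbf}
\Lambda(s)=\exp\left\{c+\int_0^\infty\Big(\frac{v}{1+v^2}-\frac1{s+v}\Big)\eta_0(v)\,dv\right\}
\end{equation}
is a (complete) Bernstein function. Second, if $f$ is completely monotone and $\Lambda$ is a positive Bernstein function, then $f\circ\Lambda$ is completely monotone.

The following criterion comes from the classical formula for the derivative of the failure rate of a mixture.

\begin{lemma}\label{mix}
Let $V_1,\ldots,V_n$ be twice differentiable on $\R$. If there is a function $R$ with $V_m''\ge(V_m'-R)^2$ for all $m$, then every convex combination $F=\sum_mp_me^{-V_m}$ is log-concave.
\end{lemma}
\begin{proof}
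Put $q_m=p_me^{-V_m}/F$ and $\bar V=\sum_m q_mV_m'$. Then
\[
-(\log F)''=\sum_m q_mV_m''-\sum_m q_m(V_m'-\bar V)^2\ge\sum_m q_m\{V_m''-(V_m'-R)^2\}\ge0.\qedhere
\]
\end{proof}

\section{Main results}\label{s3}

Unless stated otherwise, we work under the following assumption.

\begin{assumption}\label{ass}
The vectors $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ have the survival copula $C_\psi$, where $\psi\in\Psi_n$. For all $i$, $X_i\sim\Kw(x,\alpha,\gamma;G)$ and $Y_i\sim\Kw(x,\alpha,\delta;G)$, where $G$ is a distribution on $(0,\infty)$ with a positive continuous density. The size $N$ takes values in $\{1,\ldots,n\}$ and is independent of both vectors.
\end{assumption}

We call $\psi$ \emph{$hr$-admissible for size $n$} if $X_{1:N}\ge_{hr}Y_{1:N}$ for all $\gamma\le\delta$ and all such $N$. We define \emph{$lr$-admissibility} likewise. Thus $\tau_n^{hr}$ and $\tau_n^{lr}$ are the infima of $\tau(\psi)$ over the two admissible classes. For $y\in\R$, put
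\[
S_m(y)=\psi\big(m\,\phi(\exp(-e^y))\big),\qquad f_m=-S_m',\qquad S_N=\sum_{m=1}^nP(N=m)S_m,\qquad f_N=-S_N'.
\]
Note that $S_1(y)=\exp(-e^y)$ for every $\psi$. The first lemma is the standard characterization of log-concavity by translates. It shows that admissibility does not depend on $\alpha$ or $G$.

\begin{lemma}\label{red}
A generator $\psi\in\Psi_n$ is $hr$-admissible [$lr$-admissible] for size $n$ if and only if $S_N$ [$f_N$] is log-concave for every $N\le n$. The equivalence holds for each $N$ separately.
\end{lemma}
\begin{proof}
The map $x\mapsto y=\log\gamma+\log(-\log(1-G^\alpha(x)))$ is an increasing diffeomorphism of $(0,\infty)$ onto $\R$. With $c=\log(\delta/\gamma)$, we have $P(X_{1:N}>x)=S_N(y)$ and $P(Y_{1:N}>x)=S_N(y+c)$. So the hazard rate order holds for all $\gamma\le\delta$ if and only if
\[
S_N(y+c)S_N(y')\ge S_N(y)S_N(y'+c)\qquad\text{for all }y\le y',\ c\ge0 .
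\]
Log-concavity implies this inequality. Conversely, $y'=y+c$ gives midpoint log-concavity. That suffices, since $S_N$ is continuous and $\{S_N>0\}$ is an interval. The same argument applies to $f_N$, which is continuous and positive on the same interval.
\end{proof}

All our necessary conditions come from mixing with the fixed function $S_1$.

\begin{lemma}\label{env}
There is an absolute constant $K_0>0$ such that the function
\[
b(y)=\begin{cases}(1+|y|)^{-1}+K_0(1+|y|)^{-3/2},&y<0,\\ e^y+3e^{y/2},&y\ge0,\end{cases}
\]
has the following property. Let $F\ge0$ be continuous on $\R$, and let $F+cS_1$ be log-concave for every $c>0$. Then $F$ is log-concave, and the right derivative of $-\log F$ is at most $b$ wherever $F>0$. Consequently, $F(y')\ge F(y)\exp(-\int_y^{y'}b)$ for $y\le y'$.
\end{lemma}
\begin{proof}
Letting $c\downarrow0$ shows that $F$ is log-concave. Fix $y$ with $F(y)>0$, put $t=e^y$, and let $B$ be the right derivative of $-\log F$ at $y$. Given $q\in(0,1)$, choose $c$ so that $F(y)=q(F+cS_1)(y)$. The convex function $-\log(F+cS_1)$ has right derivative $qB+(1-q)t$ at $y$. Hence, for $d>0$,
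\[
(1-q)e^{-t(e^d-1)}=\frac{cS_1(y+d)}{(F+cS_1)(y)}\le\frac{(F+cS_1)(y+d)}{(F+cS_1)(y)}\le e^{-d(qB+(1-q)t)},
\]
that is,
\[
B\le t+\frac{-\log(1-q)+t(e^d-1-d)}{qd}.
\]
For $y\ge0$, take $q=1/2$ and $d=t^{-1/2}\le 1$. Since $e^d-1-d\le(e-2)d^2$, we get $B\le t+3\sqrt t$. For $-4\le y<0$, the choice $q=1/2$, $d=1$ gives $B\le4$. For $y=-v<-4$, take $q=v^{-1/2}$ and $d=v-\sqrt v$. Since $-\log(1-q)\le q+q^2$,
\[
B\le e^{-v}+\frac{1+v^{-1/2}+\sqrt v\,e^{-\sqrt v}}{v-\sqrt v}=\frac1{1+v}+O(v^{-3/2}).
\]
This proves $B\le b(y)$. Integration gives the last assertion as long as $F$ stays positive to the right of $y$. By continuity, the resulting bound prevents $F$ from reaching zero.
\end{proof}

Our first theorem shows that sample sizes one and two already exclude many of the usual copulas.

\begin{theorem}\label{tail}
Let Assumption \ref{ass} hold, and suppose that $X_{1:N}\ge_{hr}Y_{1:N}$ for all $\gamma\le\delta$ and all $N$ with values in $\{1,2\}$. Then $\psi>0$ everywhere, and there is $c_\psi>0$ such that
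\[
\psi(2\phi(u))\ge c_\psi\,u\exp\big(-6\sqrt{\log(1/u)}\big),\qquad 0<u\le 1/e .
\]
In particular, the hypothesis fails for the independence copula and for all Gumbel and Frank copulas.
\end{theorem}
\begin{proof}
By Lemma \ref{red}, Lemma \ref{env} applies to $F=S_2$. As $S_2(-\infty)=1$, we have $S_2>0$ everywhere, and hence $\psi>0$. For $t=\log(1/u)\ge1$, it gives $S_2(\log t)\ge S_2(0)\exp(-t-6\sqrt t)$, which is the stated bound. For the copulas named, $\psi(2\phi(u))=O(u^{k})$ as $u\to0$, for some $k>1$.
\end{proof}

Here is an explicit failure under independence.

\begin{counterexample}\label{c1}
Take $\psi(s)=e^{-s}$, $G(x)=1-e^{-x}$, $\alpha=\gamma=1$ and $\delta=2$. Let $P(N=1)=0.01$ and $P(N=3)=0.99$. With $u=e^{-x}$,
\[
\frac{P(X_{1:N}>x)}{P(Y_{1:N}>x)}=\frac{1+99u^2}{u(1+99u^4)}.
\]
This exceeds $21$ at $x=\log5$ and is below $20$ at $x=\log10$. So $X_{1:N}\ge_{hr}Y_{1:N}$ fails, although the hypotheses of Theorem 3.7 of \citet{DB} hold. The proof given there needs $\bar F_{X_{1:m}}/\bar F_{Y_{1:m}}$ to decrease in $m$, whereas here it equals $u^{-m}$. This is the obstruction to the method noted by \citet[Remark 3.1]{MCK}.
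\end{counterexample}

We now turn to large $n$, and write
\[
\ell=\log n,\qquad\kappa=\log\log n,\qquad\rho=\kappa/\ell .
\]
For an everywhere positive generator $\psi$ and $x\in\R$, define
\[
L(x)=-\log\psi(e^x),\qquad h=L',\qquad\tilde h=\frac h{1+h},\qquad T=\log L .
\]
Then $h>0$, and $L:\R\to(0,\infty)$ and $T:\R\to\R$ are increasing bijections. Write $x_t=L^{-1}(t)$ and $B_m=f_m/S_m$. Since $-\log S_m(T(x))=L(x+\log m)$, we have
\begin{equation}\label{B}
B_m(T(x))=\frac{h(x+\log m)}{T'(x)}=L(x)\,\frac{h(x+\log m)}{h(x)} .
\end{equation}
The substitutions $s=e^x$ and $t=L(x)$ turn \eqref{tau} into
\begin{equation}\label{tau2}
1-\tau(\psi)=4\int_0^\infty e^{-2t}h(x_t)\,dt .
\end{equation}
The next lemma converts bounds on the hazard rates $B_m$ into bounds on Kendall's tau. It uses only the convexity of $\psi$.

\begin{lemma}\label{conv}
Let $\psi\in\Psi_n$ be everywhere positive.
\begin{itemize}
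\item[(i)] If $T(x)\le0$, then $T'(x)\le2$.
\item[(ii)] $1-\tau(\psi)\le4\int_0^\infty\{e^{-2t}\tilde h(x_t)+e^{-t}\tilde h(x_t)^2\}\,dt$.
\item[(iii)] If $B_m\le b_*$ for all $m\le n$, then for every $z\in\R$ and every Borel set $E\subset[z-\ell,z]$,
\[
(|E|-1)\,\tilde h(z)\le\int_{T(E)}b_*(y)\,dy .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Convexity gives $\psi(s)-s\psi'(s)\le1$, that is, $1+h\le e^L$. Hence $T'=h/L\le(e^L-1)/L\le2$ when $L\le1$, which is (i). Also $h=\tilde h+\tilde h^2(1+h)\le\tilde h+\tilde h^2e^L$, so (ii) follows from \eqref{tau2}.

For $0<s'<s$, convexity gives
\[
\frac{\psi(s)}{|\psi'(s)|}\ge\frac{\psi(s)}{|\psi'(s')|}\ge\frac{\psi(s')}{|\psi'(s')|}-(s-s').
\]
Thus $s+\psi(s)/|\psi'(s)|$ is increasing. At $s=e^x$ it equals $e^x/\tilde h(x)$. Now let $x\in E$ and $m=\lfloor e^{z-x}\rfloor\in\{1,\ldots,n\}$. Since $x+\log m\le z$, this monotonicity and \eqref{B} give
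\[
(1-e^{x-z})\,\tilde h(z)\le me^{x-z}\,\tilde h(z)\le\tilde h(x+\log m)\le h(x+\log m)\le T'(x)\,b_*(T(x)).
\]
Integrating over $x\in E$ proves (iii).
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{lower}
There is an absolute constant $K$ such that, for all sufficiently large $n$, every $\psi\in\Psi_n$ that is $hr$-admissible for size $n$ satisfies
\[
\tau(\psi)\ge1-\frac{2\log\log n-4\log\log\log n+K}{\log n}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{tail}, $\psi>0$. By Lemmas \ref{red} and \ref{env}, each $B_m$ with $m\le n$ is increasing and at most $b$. We use Lemma \ref{conv}(iii) with $b_*=b$. Call $t>0$ \emph{good} if $\tilde h(x_t)>\rho/4$. Below, $n$ exceeds an absolute constant. In particular, $\kappa-2\log\kappa\ge\kappa/2$ and $\kappa\le1/\rho$.

\medskip\noindent\emph{Step 1: a first bound.}
Let $t$ be good and $z=x_t$. If $T(z-\ell)<0$, then \eqref{B} with $m=n$ and Lemma \ref{conv}(i) give
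\[
\frac\rho4<h(z)=T'(z-\ell)\,B_n(T(z-\ell))\le\frac{2(1+K_0)}{1+|T(z-\ell)|}.
\]
So in every case, with $K_1=8(1+K_0)$,
\begin{equation}\label{left}
T(x_t-\ell)\ge-K_1/\rho\qquad\text{for good }t.
\end{equation}
We have $\int_{-K_1/\rho}^0b\le\log(1/\rho)+K$, and $\int_0^{\log t}b\le4t$ for $t\ge1$. Also $\log(1/\rho)=\kappa-\log\kappa$ and $\tilde h\le1$. Lemma \ref{conv}(iii) with $E=[z-\ell,z]$ therefore yields
\begin{equation}\label{first}
\ell\,\tilde h(x_t)\le\kappa-\log\kappa+K(1+t).
\end{equation}
If $t$ is not good, the left side is at most $\kappa/4$, so \eqref{first} holds for all $t>0$. It follows that
\begin{equation}\label{crude}
\tilde h(x_t)\le K\rho(1+t)\quad(t>0),\qquad h(x_t)\le2\rho\quad(0<t\le20).
\end{equation}

Let $A$ be the set of $t\in(0,20)$ that are not good, and put $\mu=|A|+1/\kappa$. In the next two steps, we improve \eqref{first} to
\begin{equation}\label{second}
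\ell\,\tilde h(x_t)\le M+K(1+t),\qquad\text{where } M=\kappa-\log\kappa+\log\mu .
\end{equation}
If $\mu\ge1/4$, this follows from \eqref{first}. Since $M\ge\kappa-2\log\kappa\ge\kappa/2$, it also holds when $t$ is not good. So, in Steps 2 and 3, we assume $\mu<1/4$ and prove \eqref{second} for good $t$.

\medskip\noindent\emph{Step 2: the interval $I=T^{-1}([-1/\mu,0])$ has length at most $K/\rho$.}
Choose a good $t_*\in(19,20)$ and put $z_*=x_{t_*}$. Apply Lemma \ref{conv}(iii) at $z_*$ with $E=[\max(x_1,z_*-\ell),z_*]$. As $T(E)\subset[0,\log20]$, we get $|E|\le K/\rho<\ell$. Hence $z_*-x_1=|E|\le K/\rho$. The integer $m=\lfloor e^{z_*-x_1}\rfloor$ then satisfies
\[
1\le m\le n,\qquad\log m\le K/\rho,\qquad z_*-\log2\le x_1+\log m\le z_* .
\]
By \eqref{crude}, $h\le2\rho$ on $(-\infty,z_*]$. Thus $-\log S_m(0)=L(x_1+\log m)\ge18$, and \eqref{B} gives $B_m(\log t)\le8t$ for every good $t\le1$.

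For $0<t\le3/4$, the interval $[t,t+\mu]\subset(0,1]$ contains a good point, because $\mu>|A|$. Since $B_m$ is increasing, $B_m(\log t)\le8(t+\mu)$. This also holds for $3/4\le t\le1$, where $B_m(\log t)\le B_m(0)\le b(0)=4$. Therefore
\[
L\big(T^{-1}(-1/\mu)+\log m\big)=-\log S_m(-1/\mu)\ge18-\int_{-1/\mu}^08(e^y+\mu)\,dy\ge2>L(x_1).
\]
As $x_1=T^{-1}(0)$, this shows that $|I|\le\log m\le K/\rho$.

\medskip\noindent\emph{Step 3: removing $I$.}
Let $t$ be good, $z=x_t$ and $E=[z-\ell,z]\setminus I$. By \eqref{left},
\[
T(E)\subset[-K_1/\rho,-1/\mu]\cup[0,\max(0,\log t)],
\]
where $1/\mu\le\kappa\le K_1/\rho$. Lemma \ref{conv}(iii) and Step 2 give
\[
(\ell-K/\rho)\,\tilde h(x_t)\le\log\frac{1+K_1/\rho}{1+1/\mu}+2K_0+4t\le\log\frac\mu\rho+K(1+t).
\]
Here $\log(\mu/\rho)=M$, and $\tilde h(x_t)/\rho\le K(1+t)$ by \eqref{crude}. This proves \eqref{second}.

\medskip\noindent\emph{Step 4: integration.}
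On $A$ we have the better bound $\ell\,\tilde h(x_t)\le\kappa/4\le M-\kappa/4$. Insert this and \eqref{second} in Lemma \ref{conv}(ii). By \eqref{crude}, the quadratic term contributes at most $K\rho^2\le K/\ell$. We obtain
\[
\ell\,(1-\tau(\psi))\le2M-e^{-40}\kappa|A|+K=2\kappa-4\log\kappa+\big\{2\log(1+\kappa|A|)-e^{-40}\kappa|A|\big\}+K .
\]
The expression in braces is bounded above by an absolute constant, and the theorem follows.
\end{proof}

\begin{remark}
The proof uses only sample sizes supported on two points $\{1,m\}$. Since $\tau(\psi)<1$ by \eqref{tau}, no single completely monotone generator gives the hazard rate order for all such sizes and all $\gamma\le\delta$.
\end{remark}

The next theorem shows that both terms of the lower bound are exact. The generator is a modification of the outer power Clayton generator $(1+s^\varepsilon)^{-a}$, in which the exponent rises slowly from $\varepsilon$ to $1$ as $s$ decreases from $1$ to about $1/n$.

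\begin{theorem}\label{upper}
There is an absolute constant $K$ such that, for all sufficiently large $n$, some completely monotone generator $\psi$ is $hr$-admissible for size $n$ and satisfies
\[
\tau(\psi)\le1-\frac{2\log\log n-4\log\log\log n-K}{\log n}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the generator.}
Let $\kappa\ge5$, and put
\[
\varepsilon=\frac{\kappa^2}{\ell},\qquad D=\ell+2\log\kappa,\qquad r=\frac{\log(1/\varepsilon)}D,\qquad\rho_0=r\Big(1-\frac4\kappa\Big),\qquad a=\frac{\rho_0}\varepsilon .
\]
Then $\varepsilon<1$, $0<\rho_0\le r\le\varepsilon/\kappa\le\varepsilon/4$ and $a\le1/\kappa$. Define the continuous decreasing function
\[
\eta(x)=\begin{cases}1,&x\le-D,\\ \varepsilon e^{-rx},&-D\le x\le0,\\ \varepsilon,&x\ge0.\end{cases}
\]
Let $\xi$ have the logistic density $e^v/(1+e^v)^2$, which is at most $e^{-|v|}$. Set
\[
w(x)=E\,\eta(x+\xi)\in[\varepsilon,1],\qquad u(x)=\exp\int_0^xw(v)\,dv,\qquad\psi(s)=\big(1+u(\log s)\big)^{-a}.
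\]
For the function $\Lambda$ in \eqref{cbf} with $\eta_0(v)=\eta(\log v)$,
\[
\frac{s\Lambda'(s)}{\Lambda(s)}=\int_0^\infty\frac{s\,\eta(\log v)}{(s+v)^2}\,dv=w(\log s).
\]
So $u(\log s)=\Lambda(s)$ for a suitable $c$, and $\psi$ is completely monotone. Since $w\ge\varepsilon$, we have $\psi(0+)=1$ and $\psi(\infty)=0$. With $\sigma=u/(1+u)$,
\[
L=a\log(1+u),\qquad h=aw\sigma\ge\rho_0\sigma .
\]

\medskip\noindent\emph{Step 2: the decay rate of $w$.}
Put
\[
\theta(x)=-\frac{w'(x)}{w(x)}=\frac{r\,E[\eta(x+\xi);\,-D<x+\xi<0]}{w(x)}\in[0,r].
\]
For $x\ge0$, the expectation is at most $\int_x^\infty\varepsilon e^{r(v-x)}e^{-v}dv\le2\varepsilon e^{-x}$. Hence
\begin{equation}\label{th1}
\theta(x)\le2re^{-x}\qquad(x\ge0).
\end{equation}
Now let $-\ell\le x\le0$. The event $\{x+\xi\ge0\}$ contributes at most $\varepsilon e^x\le e^xw(x)$ to $w(x)$. The event $\{x+\xi\le-D\}$ contributes at most $e^{-(D+x)}$. Since $w(x)\ge\eta(x)/2=e^{-r(D+x)}/2$, the latter is at most $2e^{-(D-\ell)/2}w(x)=2w(x)/\kappa$. Thus
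\begin{equation}\label{th2}
\theta(x)\ge r\,(1-e^x-2/\kappa)\qquad(-\ell\le x\le0).
\end{equation}

\medskip\noindent\emph{Step 3: the shape of $h$ and $T$.}
We have $h'/h=-\theta+w(1-\sigma)$. For $x\le0$, $\sigma\le1/2$, and so
\begin{equation}\label{hl}
h'(x)/h(x)\ge\varepsilon/2-r\ge\rho_0\qquad(x\le0).
\end{equation}
For $x\ge0$, $u(x)\le e^x$, and \eqref{th1} gives $h'/h\ge(\varepsilon/2-2r)e^{-x}\ge0$. So $h$ is increasing on $\R$, with limit $a\varepsilon=\rho_0$ at $+\infty$.

Put $\omega=-T''/T'=h/L-h'/h$. The inequality $\log(1+u)\le u/\sqrt{1+u}$ gives $u/\log(1+u)-1\ge\sqrt{1+u}-1\ge u/(2(1+u))$. Hence
\begin{equation}\label{om}
\omega=\theta+w(1-\sigma)\Big(\frac u{\log(1+u)}-1\Big)\ge\theta+\frac{\varepsilon u}2(1-\sigma)^2\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: admissibility.}
By Lemmas \ref{red} and \ref{mix}, it suffices to show that $B_m'(y)\ge(B_m(y)-e^y)^2$ for all $y$ and all $m\le n$. Write $y=T(x)$ and $z=x+\log m\in[x,x+\ell]$. By \eqref{B},
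\[
B_m'(y)=\frac{h(z)}{T'(x)^2}\Big(\frac{h'(z)}{h(z)}+\omega(x)\Big),\qquad(B_m(y)-e^y)^2=\frac{h(z)^2}{T'(x)^2}\Big(1-\frac{h(x)}{h(z)}\Big)^2 .
\]
Since $h(z)\le\rho_0$ and $\sigma(x)\le h(x)/h(z)\le1$, it is enough to prove
\begin{equation}\label{goal}
\frac{h'(z)}{h(z)}+\omega(x)\ge\rho_0\,(1-\sigma(x))^2 .
\end{equation}
Both terms on the left are nonnegative. There are three cases.
\begin{itemize}
\item[(i)] If $z\le0$, then \eqref{goal} follows from \eqref{hl}.
\item[(ii)] If $u(x)\ge2a$, it follows from \eqref{om}, because $\varepsilon a=\rho_0$.
\item[(iii)] If $z>0$ and $u(x)<2a$, then $-\ell<x<0$. Since $w\le1$, we have $e^x\le u(x)<2/\kappa$. So \eqref{om} and \eqref{th2} give $\omega(x)\ge\theta(x)\ge r(1-4/\kappa)=\rho_0$.
\end{itemize}

\noindent\emph{Step 5: Kendall's tau.}
We have $\sigma(x_t)=1-e^{-t/a}$. By \eqref{tau2},
\[
1-\tau(\psi)\ge4\rho_0\int_0^\infty e^{-2t}(1-e^{-t/a})\,dt=\frac{2\rho_0}{1+2a}\ge\frac{2(\kappa-2\log\kappa)}{\ell+2\log\kappa}\cdot\frac{1-4/\kappa}{1+2/\kappa}\ge\frac{2\kappa-4\log\kappa-K}{\ell},
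\]
as required.
\end{proof}

\begin{remark}
This generator also allows two different sample sizes. Since $h$ is increasing, \eqref{B} shows that $X_{1:m}$ decreases with $m$ in the hazard rate order. A family that increases in this order gives hazard rate ordered mixtures when the mixing variables are hazard rate ordered \citep[Theorem 1.B.14]{SS}. Apply this with the index $-m$. For $N_1\le_{rh}N_2$, both at most $n$, and $\gamma\le\delta$, we get $X_{1:N_1}\ge_{hr}X_{1:N_2}\ge_{hr}Y_{1:N_2}$.
\end{remark}

We next show that the likelihood ratio order needs more dependence: the factor $\log\log n$ disappears.

\begin{theorem}\label{lr}
There is an absolute constant $K$ such that, for all $n\ge3$,
\[
\frac{2\log(3/2)}{3\log n}\le1-\tau_n^{lr}\le\frac K{\log n}.
\]
\end{theorem}
\begin{proof}
Let $\psi$ be $lr$-admissible for size $n$. It is then $hr$-admissible, so $\psi>0$ and $B_m\le b$ for $m\le n$. Since $f_1(y)=e^yS_1(y)$, Lemma \ref{red} shows that Lemma \ref{env} also applies to $F(y)=e^{-y}f_m(y)$. For $y<0$, it gives
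\[
e^{-y}f_m(y)\le f_m(0)\exp\int_y^0b\le K(1+|y|)f_m(0).
\]
Moreover, $f_m(0)\le4S_m(0)\le4S_m(y)$. Hence $B_m\le b_*$, where $b_*(y)=K(1+|y|)e^y$ for $y<0$ and $b_*(y)=4e^y$ for $y\ge0$. This function is integrable at $-\infty$. Lemma \ref{conv}(iii) with $E=[x_t-\ell,x_t]$ gives $\ell\,\tilde h(x_t)\le K(1+t)$, and Lemma \ref{conv}(ii) gives $1-\tau(\psi)\le K/\ell$.

For the other bound, take $\psi(s)=1/(1+s^\varepsilon)$ with $\varepsilon=\log(3/2)/\log n$. This completely monotone generator is family (4.2.12) of \citet{Nel}, and \eqref{tau} gives $\tau(\psi)=1-2\varepsilon/3$. With $t=e^y$ and $k=1-m^{-\varepsilon}\in[0,1/3]$, we have $f_m(y)=(1-k)te^t/(e^t-k)^2$. The derivatives of $V_m=-\log f_m$ with respect to $y$ are
\[
V_m'=t-1+\Delta,\qquad V_m''=t\Big(1+\frac{d\Delta}{dt}\Big),\qquad\text{where }\Delta=\frac{2kt}{e^t-k}.
\]
Since $e^t-k\ge2e^t/3$,
\[
\frac{d\Delta}{dt}\ge-\frac{2kte^t}{(e^t-k)^2}\ge-\frac32te^{-t}\ge-\frac3{2e},\qquad\frac{\Delta^2}t\le te^{-2t}\le\frac1{2e}.
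\]
As $2/e<1$, we get $V_m''\ge\Delta^2$. Lemma \ref{mix} with $R(y)=e^y-1$ and Lemma \ref{red} show that $\psi$ is $lr$-admissible for size $n$.
\end{proof}

This completes the proof of \eqref{main}. The following theorem transfers it to random maxima.

\begin{theorem}\label{max}
Let $\psi$, $G$ and $N$ be as in Assumption \ref{ass}. Suppose instead that both samples have the copula $C_\psi$, with $X_i\sim\Kw(x,\alpha,1;G)$ and $Y_i\sim\Kw(x,\beta,1;G)$. Then $X_{N:N}\le_{rh}Y_{N:N}$ [$X_{N:N}\le_{lr}Y_{N:N}$] for all $\alpha\le\beta$ and all $N\le n$ if and only if $\psi$ is $hr$-admissible [$lr$-admissible] for size $n$. So the corresponding infima of Kendall's tau are $\tau_n^{hr}$ and $\tau_n^{lr}$.
\end{theorem}
\begin{proof}
Put $y=\log\alpha+\log(-\log G(x))$ and $c=\log(\beta/\alpha)$. Then $P(X_{N:N}\le x)=S_N(y)$ and $P(Y_{N:N}\le x)=S_N(y+c)$, and $y$ decreases in $x$. The two orders thus say that $S_N(y+c)/S_N(y)$ and $f_N(y+c)/f_N(y)$, respectively, decrease in $y$. These are the conditions in the proof of Lemma \ref{red}.
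\end{proof}

Theorem 3.7 of \citet{DB} also allows heterogeneous parameters and hazard rate ordered baselines. The last two counterexamples show that no Archimedean copula supports either extension in full. In both, $\psi\in\Psi_n$ is arbitrary, $\alpha=1$, $G(x)=1-e^{-x}$, and $N\le n$ is any sample size with $p=P(N=1)\in(0,1)$.

\begin{counterexample}
Let the second shape parameters of the two samples be $(1,2,\ldots,2)$ and $(1,3,\ldots,3)$, which are ordered in every coordinate. Both $P(X_{1:N}>x)$ and $P(Y_{1:N}>x)$ equal $pe^{-x}+O(e^{-2x})$ as $x\to\infty$. So their ratio tends to $1$ both at $0$ and at $\infty$. It exceeds $1$ for small $x>0$, since $\psi$ is strictly decreasing where it is positive. The ratio is therefore not monotone, and the hazard rate order fails in both directions.
\end{counterexample}

\begin{counterexample}
Let all shape parameters equal $1$, and give the second sample the baseline $H(x)=1-\exp(-x-\min(kx,1))$ with $k>0$. Its hazard rate is at least that of $G$. The continuous function $J(x)=e^xP(X_{1:N}>x)$ takes values in $[p,1]$, and $J(0)=1>J(1)$. Choose $k$ so large that $c=J(1/k)/J(1+1/k)>1$. For $x\ge1/k$,
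\[
\frac{P(X_{1:N}>x)}{P(Y_{1:N}>x)}=\frac{e\,J(x)}{J(x+1)}.
\]
If this were increasing, we would have $J(x+1)\le J(x)/c$ for all $x\ge1/k$, contradicting $J\ge p$. So $X_{1:N}\ge_{hr}Y_{1:N}$ fails.
\end{counterexample}

\section{Applications}\label{s4}

\subsection{Biostatistics}
In the first activation scheme of \citet{Coo}, a patient who is not cured relapses at time $X_{1:N}$, where $N\ge1$ is the unobserved number of latent cells. Suppose that the activation times in a treated and a control group satisfy Assumption \ref{ass}, so that treatment multiplies the hazard rate of each cell by $\gamma/\delta<1$. Counterexample \ref{c1} shows that, with independent cells, the treated group can still have the higher relapse hazard over some period. Under the copula of Theorem \ref{upper}, this cannot happen for any law of $N\le n$ or any size of the effect. By Theorem \ref{lower}, no Archimedean copula gives this guarantee with a Kendall's tau smaller by more than $O(1/\log n)$.

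\subsection{Transportation theory}
The accident-free distance of a shipment with $N$ defective units is a random minimum \citep{SW}. Suppose that two types of unit satisfy Assumption \ref{ass} with $\gamma\le\delta$. The order $X_{1:N}\ge_{lr}Y_{1:N}$ means that a longer accident-free distance is always at least as strong evidence for the safer type. The proof of Theorem \ref{lr} guarantees this, whatever the law of $N\le n$, for $\psi(s)=1/(1+s^\varepsilon)$ with $0<\varepsilon\le\log(3/2)/\log n$. For $n=10$, this covers the members of the family with Kendall's tau at least $0.883$.

\section{Concluding remarks}\label{s5}

We have considered two homogeneous $\Kw$ samples that share a baseline and an Archimedean copula and differ in one shape parameter. The hazard rate and likelihood ratio orders of their minima can be guaranteed for every sample size $N\le n$, but only by copulas whose Kendall's tau tends to one with $n$. For the hazard rate order, the least such tau has been determined up to $O(1/\log n)$. For the likelihood ratio order, we have found only the order of $1-\tau_n^{lr}$, and we do not know whether $(1-\tau_n^{lr})\log n$ converges. Our lower bounds use sample sizes that can equal one. It would be interesting to find the thresholds for narrower classes of sizes, such as truncated Poisson laws.

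\end{document}
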